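\documentclass[aps,pre,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\prob}{\mathbb P}
\newcommand{\expect}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}

\begin{document}

\title{The arrow of time with finitely many states per cell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much hidden information does a reversible Universe need in order to look stochastic? Ebtekar obtained stochastic partitioned cellular automata (SPCAs) as macroscopic views of deterministic reversible automata, by storing infinitely many dice in every cell. We replace this infinite supply with a finite one, for SPCAs with finitely many macrostates and a strictly positive stationary product measure $\pi$. On $\Z^d$, the cost obeys an area law. Consider the subsets of a spacetime cube of side $N$ that have at most $k\ell^d$ points in each cube of side $\ell$, such as any $k$ snapshots. If $\pi$ is rational, one reversible automaton with $O(k\log^2N)$ bits per cell, including a clock and blank workspace, reproduces the joint distribution on every such set to within $1/N$. For irrational $\pi$, replace $k$ by $k+\log N$. When $k\le N$ and no transition is certain, $\Omega(k)$ bits are necessary. We then turn to exact agreement at all times. If the hidden variables start uniformly distributed, a non-deterministic SPCA has an exact finite model if and only if its geometry is nonamenable, its transition probabilities are rational, and $\pi$ can be chosen rational. If they may be independently biased, then for rational $\pi$, on groups with a nonabelian free subgroup, an exact finite model exists if and only if the transition probabilities are algebraic numbers.
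\end{abstract}

\maketitle

\section{Introduction}

Microscopic laws are reversible, whereas macroscopic events appear to be driven by fresh noise. Ebtekar \cite{ebtekar} reconciles the two descriptions in a precise model. His Theorem 3, with its extension to cellular automata, shows that a \textbf{stochastic partitioned cellular automaton} (SPCA) is exactly the macroscopic view of a deterministic automaton with a random initial condition. If the SPCA has a strictly positive stationary product measure whose weights share a common denominator, the deterministic automaton can be made reversible and measure-preserving. His causal and thermodynamic arrows of time follow from this correspondence.

The construction gives each cell an infinite sequence of pre-rolled dice, and uses one per time step. To last for $N$ steps, a cell must therefore hold on the order of $N$ random bits. If a bounded region of space can hold only a bounded amount of information, such a mechanism soon runs out. In this article, we ask how much of the correspondence survives with \emph{finitely many states per cell}.

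\subsection{The Cost of an Observation}

There is a simple obstruction on the grid $\Z^d$. In a deterministic automaton, a spacetime cube of side $\ell$ is determined by $O(\ell^d)$ cells at one instant. In an SPCA, the same cube can carry entropy of order $\ell^{d+1}$. An observer who sees the whole cube can tell the difference.

However, the laws of information dynamics mostly compare a few instants, and an observer inside the Universe has access only to the present and its records. Such observations contain $O(\ell^d)$ points of each cube. Say that a set of spacetime points has \textbf{thickness} at most $k$ if every cube of side $\ell$ contains at most $k\ell^d$ of them.

Our main result, \Cref{thm:area}, shows that thickness is the only obstruction, up to logarithmic factors. Take an SPCA on $\Z^d$ with finitely many macrostates and a strictly positive rational stationary product measure. A reversible automaton with $O(k\log^2N)$ bits per cell reproduces all observations of thickness at most $k$, in a spacetime cube of side $N$, to within $1/N$. Only $O(k\log N)$ of these bits are random; the rest form a clock and a blank workspace. Thus, for a bounded number of snapshots, $n$ bits per cell last for $2^{\Omega(\sqrt n)}$ steps instead of $O(n)$. No computational hardness assumption is involved. The rationality assumption can be dropped at the price of replacing $k$ by $k+\log N$.

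\subsection{Exact Agreement for All Time}

The obstruction relies on large regions having relatively small boundaries. In \textbf{nonamenable} geometries, such as regular trees of degree at least three, it disappears. \Cref{thm:exact} characterizes the SPCAs that are \emph{exactly} the macroscopic view of a finite reversible automaton with uniformly random hidden variables. Deterministic cases aside, the geometry must be nonamenable, and the transition matrix and some strictly positive stationary product measure must be rational. These conditions are also sufficient.

One might expect independently biased hidden variables to produce arbitrary real transition probabilities. \Cref{thm:algebraic} shows that, on Cayley graphs, they can only produce algebraic numbers. For rational stationary measures, on groups with a nonabelian free subgroup, every algebraic transition matrix occurs.

\subsection{Article Outline}

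\Cref{sec:related} discusses earlier work, and \Cref{sec:prelim} reduces our problem to that of manufacturing dice. We treat the grid in \Cref{sec:grid}, and exact models in \Cref{sec:exact}. \Cref{sec:applications} returns to the laws of information dynamics, and \Cref{sec:conclusions} lists what remains open.

\section{Related Works}
\label{sec:related}

\subsection{Literature on Reversible Models of Markov Processes}

Gaspard's multibaker chain \cite{gaspard} emulates a random walk, and the network multibaker maps of Altaner and Vollmer \cite{altaner} emulate general finite Markov chains. The closest work to ours is that of Ebtekar \cite{ebtekar}, whose definitions we adopt, along with the later causal multibaker maps of Ebtekar and Hutter \cite{hutter}. All of these draw their noise from the digits of continuous coordinates. Our hidden variables are finite. To compensate, they travel between cells, under the same speed limit as the macroscopic variables.

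We use two standard tools of reversible computing: Bennett's uncomputation \cite{bennett}, and Fredkin's second-order construction \cite{toffoli}.

\subsection{Literature on Pseudorandomness}

The recursion in \Cref{sec:grid} is that of Impagliazzo, Nisan, and Wigderson \cite{inw}, which builds on Nisan's generator \cite{nisan}. We instantiate it with small-bias distributions, a notion due to Naor and Naor \cite{naor}. Modanese \cite{modanese} applies related generators to simulate probabilistic cellular automata by small-space algorithms. In these works, the generator is computed outside the system that it fools. Chen and Grossman \cite{chen} construct a generator that is run by the processors themselves, but each processor broadcasts to all the others. Ghaffari and Kuhn \cite{ghaffari} study how little randomness suffices to solve distributed graph problems.

Our generator must be part of the physics. It has to be reversible, translation-invariant and nearest-neighbor, and it has to deliver a die to every cell at every step, starting with the first. The new ingredients are a small-bias map that meets these constraints (\Cref{lem:stir}), and a cell-by-cell replacement argument that needs no partition of space into blocks.

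\subsection{Literature on Nonamenability and Coin Simulation}

Ornstein and Weiss \cite{ow} found a local rule on the free group that turns one fair coin per site into two. Iterating such maps yields infinitely many coins; see Ball \cite{ball} and Bowen's survey \cite{bowen} for measurable versions on nonamenable groups. Our \Cref{lem:double} adapts Bartholdi's construction of linear cellular automata \cite{bartholdi}, in dual form, from groups to general geometries. These doubling maps are not invertible, whereas we need reversible dynamics.

Kopp and Wiltshire-Gordon \cite{kopp} discovered that algebraic numbers govern which coins can be robustly simulated from finitely many finite sources. Our \Cref{lem:robust} is a variant of their positive result, proved with the Bernstein polynomials familiar from coin simulation \cite{mossel}. Our impossibility proof concerns infinitely many sources, and is modeled on the Cram\'er--Rao inequality.

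\section{Technical Preliminaries}
\label{sec:prelim}

\subsection{Core Definitions}

Logarithms are in base $2$, and $H$ denotes Shannon entropy. The distance between two distributions is their total variation distance, i.e., the largest difference between the probabilities they assign to an event. On $\Z^d$, we write $|x|$ for the supremum norm, and order the points lexicographically, with the first coordinate most significant.

A \textbf{geometry} $(\mathcal X,\mathcal T)$ is a nonempty countable set of \textbf{cells} $\mathcal X$, with a finite set $\mathcal T$ of bijections of $\mathcal X$, called \textbf{tracks}, that includes the identity. We assume that $\mathcal T$ is closed under inverses. This can always be arranged by adding tracks with only one macrostate. The \textbf{grid} is $\Z^d$, with the identity and the translations by $\pm e_i$ as tracks.

Each track has a \emph{finite} set of macrostates $\mathcal S_\tau$, and $\mathcal S:=\prod_\tau\mathcal S_\tau$. For any configuration $c$ indexed by cells and tracks, its translation $\Theta c$ is defined by $(\Theta c)_{\tau(x),\tau}:=c_{x,\tau}$.

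\begin{definition}
Let $p$ be a stochastic matrix on $\mathcal S$. An \textbf{SPCA} with dynamics $p$ is a process $\mathbf C=(C_t)_{t\ge0}$ on $\mathcal S^{\mathcal X}$ such that, given $C_0,\ldots,C_t$, the variables $C_{t+1,x}$ are independent with distributions $p((\Theta C_t)_x,\cdot)$.

A probability measure $\pi=\prod_\tau\pi_\tau$ on $\mathcal S$ is \textbf{admissible} for $p$ if it is strictly positive and $\pi p=\pi$.
\end{definition}

This is the SPCA of \cite{ebtekar}, viewed at integer times. If $\pi$ is admissible, then $\pi^{\mathcal X}$ is stationary. A matrix or measure is called \textbf{rational} or \textbf{algebraic} if all its entries are.

\begin{definition}
\label{def:model}
A \textbf{finite model} consists of finite sets $\Omega_\tau$, coarse-graining maps $\kappa_\tau:\Omega_\tau\to\mathcal S_\tau$, a bijection $T$ of $\Omega:=\prod_\tau\Omega_\tau$, and a \textbf{prior}, i.e., a probability measure $\nu_\tau(\cdot\mid s)$ on $\kappa_\tau^{-1}(s)$ for each $\tau$ and $s\in\mathcal S_\tau$.

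Given $C_0$, sample each $\omega_{0,x,\tau}$ independently from $\nu_\tau(\cdot\mid C_{0,x,\tau})$. With $\kappa:=\prod_\tau\kappa_\tau$, let
\[
\omega_{t+1,x}:=T((\Theta\omega_t)_x),\qquad \tilde C_{t,x}:=\kappa(\omega_{t,x}).
\]
We call $\tilde{\mathbf C}$ the model's \textbf{view}. The model is \textbf{exact} for $p$ if, for every $C_0$, its view is an SPCA with dynamics $p$.
\end{definition}

A finite model is deterministic and reversible, and $T$ preserves the counting measure, as in Liouville's theorem. Its \textbf{size} is $\log|\Omega|$. Its \textbf{seed length} is $\sum_\tau\max_s\log|\operatorname{supp}\nu_\tau(\cdot\mid s)|$.

The prior plays the role of a Past Hypothesis. It is \textbf{uniform} if each $\nu_\tau(\cdot\mid s)$ is uniform on all of $\kappa_\tau^{-1}(s)$, as in Albert's proposal \cite{albert}. It is \textbf{flat} if each is uniform on some subset, which allows for registers that start blank.

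\subsection{Driven Automata}

Our first lemma is the state duplication of \cite[Appendix A]{ebtekar}, with some additional bookkeeping.

\begin{lemma}
\label{lem:driven}
Let $\pi$ be admissible for $p$, with every $\pi_\tau(s)$ a multiple of $1/M$. Then, there exist sets $\Lambda_\tau$ of size $M$, surjections $\kappa_\tau:\Lambda_\tau\to\mathcal S_\tau$, at most $|\Lambda|^2$ permutations $f_a$ of $\Lambda:=\prod_\tau\Lambda_\tau$, and positive weights $\gamma_a$ summing to one, such that
\begin{equation}
\label{eq:lump}
\sum_{a:\ \kappa(f_a(z))=s}\gamma_a=p(\kappa(z),s)\qquad\forall z\in\Lambda,\ s\in\mathcal S.
\end{equation}
The weights lie in the field generated by the entries of $p$.
\end{lemma}

\begin{proof}
Let $\Lambda_\tau$ contain $M\pi_\tau(s)$ copies of each $s$, so that $|\kappa^{-1}(s)|=|\Lambda|\pi(s)$ for $s\in\mathcal S$. Since $\pi p=\pi$, the matrix
\[
\hat p(z,z'):=\frac{p(\kappa(z),\kappa(z'))}{|\Lambda|\,\pi(\kappa(z'))}
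\]
is doubly stochastic. Apply Birkhoff's algorithm: find a permutation on which the remaining matrix is positive, subtract the largest possible multiple of it, and repeat. Each step creates a new zero entry and stays within the field.
\end{proof}

Given \textbf{dice} $D_{t,x}$, the \textbf{driven automaton} is
\begin{equation}
\label{eq:driven}
Z_{t+1,x}:=f_{D_{t,x}}((\Theta Z_t)_x),
\end{equation}
where each $Z_{0,x,\tau}$ is independently uniform on $\kappa_\tau^{-1}(C_{0,x,\tau})$. If the dice are i.i.d.\ with distribution $\gamma$, and independent of $Z_0$, then \Cref{eq:lump} makes $\kappa(Z)$ an SPCA with dynamics $p$. If we accept a small error, fair bits suffice and $\pi$ may be irrational.

\begin{lemma}
\label{lem:round}
Fix $p$ and an admissible $\pi$. For $0<\delta<\frac12$, there exist $\Lambda$ and $\kappa$ of the above product form, and permutations $(f_a)_{a\in\F_2^m}$ of $\Lambda$, such that for every $z$ and uniformly random $a$, the distribution of $\kappa(f_a(z))$ is within $3\delta$ of $p(\kappa(z),\cdot)$. Both $m$ and $\log|\Lambda|$ are $O(\log\frac1\delta)$. If $\pi$ is rational, then $\log|\Lambda|=O(1)$.
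\end{lemma}

\begin{proof}
Round the marginals of $\pi$ to multiples of $1/M$, with $M=O(1/\delta)$, to get a product probability measure $\pi'$ satisfying $(1-\delta)\pi\le\pi'\le(1+\delta)\pi$. If $\pi$ is rational, take $\pi'=\pi$ and $M=O(1)$. Let
\[
\lambda_s:=(1-\delta)\frac{\pi(s)}{\pi'(s)}\in[1-2\delta,1],\qquad
p'(s,s'):=\lambda_sp(s,s')+(1-\lambda_s)\mathbf 1_{s=s'}.
\]
Then $\pi'p'=(1-\delta)\pi+\pi'-(1-\delta)\pi=\pi'$, and each row of $p'$ is within $2\delta$ of the same row of $p$. Apply \Cref{lem:driven} to $p'$, and round the weights to multiples of $2^{-m}$, where $m:=\lceil\log(|\Lambda|^2/\delta)\rceil$.
\end{proof}

\subsection{Reversible Programs}

To manufacture dice, we give every cell the same finite list of finite \textbf{registers}. Initially, all registers of all cells are independent, and each cell's list has the same product distribution $\rho$. A \textbf{round} moves each register along a chosen track, possibly the identity, and then applies a common bijection to the register contents of every cell. A \textbf{program} is a finite sequence of rounds. There are two ways to run a program using a rule that does not depend on time.

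\begin{lemma}
\label{lem:program}
Consider a program of $L$ rounds, numbered from $0$, on registers totaling $n$ bits.
\begin{enumerate}
\item[(a)] Let $D_{t,x}$ be a function, which may depend on $t$, of the registers of $x$ after round $t$. Then, some finite model of size at most $\log|\Lambda|+|\mathcal T|n+\log L$ has the view $\kappa(Z)$ up to time $L$. If each register starts uniform or blank, the prior is flat, and the seed length is at most $\log|\Lambda|$ plus the number of uniform bits.
\item[(b)] Let $F$ be the map computed by the whole program, and suppose that each round's bijection preserves $\rho$. Suppose also that, for some function $g$ and for $v\sim\rho^{\mathcal X}$, the variables $g((F^uv)_x)$, with $u\ge0$ and $x\in\mathcal X$, are i.i.d.\ with the distribution $\gamma$ of \Cref{lem:driven}. Then, $p$ has an exact finite model. Its prior is an invariant product measure conditioned on the macrostate, and is uniform if $\rho$ is.
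\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, track $\tau$ carries $\Lambda_\tau$ along with some registers. The map $T$ updates the registers bijectively, reads a die $a$ from them, and applies $f_a$ to $\Lambda$. Hence, it is a bijection.

For (a), put a copy of every register on every track, and a clock modulo $L$, initially zero, on the identity track. Keep each register's content in the copy on the track along which it must next move, leaving the other copies blank. Controlled by the clock, $T$ swaps the contents onto the identity track, applies the current round's bijection, and swaps them onto the next round's tracks. It then increments the clock.

For (b), use $L$ independent copies of the register list, called slots. Place the registers of slot $i$ on the tracks prescribed by round $i$. The map $T$ applies the bijection of round $i$ to slot $i$, and passes the result to slot $i+1$ modulo $L$. The die is $g$ applied to the new content of slot $0$.

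When a copy first arrives in slot $0$, it has distribution $\rho^{\mathcal X}$. It returns every $L$ steps, having been transformed by $F$. Times in different residue classes modulo $L$ read independent copies, so all the dice are i.i.d. Finally, both $T$ and $\Theta$ preserve the measure under which the slots have distribution $\rho$ and $\Lambda$ is uniform, all independently.
\end{proof}

\section{Finite Models on the Grid}
\label{sec:grid}

Throughout this section, the geometry is the grid $\Z^d$, with $d\ge1$. Implied constants may depend on $d$, $p$ and $\pi$. Write $[N]:=\{1,\ldots,N\}$, and regard $[N]^{d+1}$ as a set of spacetime points $(t,x)$.

\begin{definition}
The \textbf{thickness} of a finite set $W\subset\Z^{d+1}$ is
\[
\theta(W):=\max_{\ell\ge1}\ \max_Q\ \frac{|W\cap Q|}{\ell^d},
\]
where $Q$ ranges over the translates of $[\ell]^{d+1}$.
\end{definition}

For example, a set contained in $k$ snapshots has thickness at most $k$. So does a set that follows $k$ coordinate hyperplanes of space through time.

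\begin{theorem}[Area Law]
\label{thm:area}
Let $p$ have an admissible measure $\pi$, and let $N\ge2$ and $k\ge1$. Put $k':=k$ if $\pi$ is rational, and $k':=k+\log N$ otherwise. Then, there is a finite model with a flat prior, size $O(k'\log^2N)$, and seed length $O(k'\log N)$, such that
\[
\lVert\prob_{\tilde C_W}-\prob_{C_W}\rVert_{\mathrm{TV}}\le\frac1N
\]
for every initial condition $C_0$ and every $W\subset[N]^{d+1}$ with $\theta(W)\le k$.
\end{theorem}

The idea is to reuse dice. During $O(\ell)$ steps, the macroscopic world and its observer can retain only $O(k'\ell^d)$ bits about the hidden variables near a given cell. We will perturb those variables in such a way that this much information is useless for predicting their new values.

\subsection{A Local Stirring Map}

For fields $\chi,v:\Z^d\to\F_2^n$, with $\chi$ finitely supported, let $\langle\chi,v\rangle:=\sum_y\chi_y\cdot v_y$. We say $\chi$ \textbf{starts at} $x$ if $x$ is the lexicographically first cell with $\chi_x\ne0$.

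\begin{lemma}
\label{lem:stir}
Let $\ell,n,r$ be positive integers with $r\ge2+2n/\ell$. There is a map $G$, from fields $Y$ with $2\cdot4^{d-1}r$ bits per cell to fields with values in $\F_2^n$, with the following properties.
\begin{enumerate}
\item[(a)] $G(Y)_x$ depends only on those $Y_y$ with $|y-x|<\ell$.
\item[(b)] Suppose $\chi$ starts at $x$. If the $Y_y$ with $|y-x|<\ell$ are independent and uniform, and the rest are fixed arbitrarily, then
\[
\left|\expect(-1)^{\langle\chi,G(Y)\rangle}\right|\le2^{-r(\ell/2)^d}.
\]
\item[(c)] A program of $d\ell$ rounds computes $G(Y)$, using fewer than $4^d$ blank $n$-bit registers. Another program of $d\ell$ rounds undoes it. Neither moves a register in its first round.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin by choosing two codes, using the usual random coding argument. Let $\F$ be the field with $2^r$ elements.

First, there exist $\F_2$-linear maps $\phi_0,\ldots,\phi_{\ell-1}:\F\to\F_2^n$ such that, for each nonzero $\xi\in\F_2^n$, at least $\ell/2$ of the functionals $\xi\cdot\phi_u$ are nonzero. Indeed, uniformly random maps fail with probability at most $(2^n-1)2^\ell2^{-r\ell/2}<1$.

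Second, there exist $h_1,\ldots,h_4\in\F_2^\ell$ with the following property. For each binary sequence $z_0,\ldots,z_{\ell-1}$ with $z_0=1$, at least $\ell/2$ of the indices $0\le v<\ell$ satisfy
\begin{equation}
\label{eq:conv}
\sum_{u=0}^vh_c(u)z_{v-u}\ne0\quad\text{for some }c.
\end{equation}
Indeed, since $z_0=1$, these $4\ell$ sums are independent and uniform when the $h_c$ are. The failure probability is thus at most $2^{\ell-1}2^\ell16^{-\ell/2}<1$.

Now we construct $G$ by induction on $d$. It commutes with translations, so we may take $x=0$ in (b).

For $d=1$, write $Y_y=(\alpha_y,\beta_y)\in\F^2$, and let
\[
G(Y)_y:=\sum_{u=0}^{\ell-1}\phi_u(\alpha_{y+u}\beta_{y-u}).
\]
For fixed $\beta$, we have $\langle\chi,G(Y)\rangle=\sum_v\psi_v(\alpha_v)$, where each $\psi_v$ is $\F_2$-linear. For $0\le v<\ell$,
\[
\psi_v(\alpha)=\chi_0\cdot\phi_v(\alpha\beta_{-v})+\sum_{u=0}^{v-1}\chi_{v-u}\cdot\phi_u(\alpha\beta_{v-2u}).
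\]
Averaging the sign over $\alpha_0,\ldots,\alpha_{\ell-1}$ gives zero unless all these functionals vanish. Fix the $\beta_y$ with $y>0$, and reveal $\beta_0,\beta_{-1},\ldots,\beta_{1-\ell}$ in order. When $\beta_{-v}$ is revealed, the last sum is already known. If $\chi_0\cdot\phi_v\ne0$, distinct values of $\beta_{-v}$ give distinct functionals $\psi_v$, so $\psi_v$ vanishes with conditional probability at most $2^{-r}$. This applies to at least $\ell/2$ indices $v$, proving (b).

For $d>1$, split $Y$ into four fields $Y^1,\ldots,Y^4$. Let $G'$ apply the $(d-1)$-dimensional map separately on each hyperplane with constant last coordinate, and let
\[
G(Y)_y:=\sum_{c=1}^4\sum_{u=0}^{\ell-1}h_c(u)\,G'(Y^c)_{y+ue_d}.
\]
Then $\langle\chi,G(Y)\rangle=\sum_c\langle\chi^c,G'(Y^c)\rangle$, where $\chi^c_y:=\sum_uh_c(u)\chi_{y-ue_d}$.

Write $y=(y',v)$. Since $\chi$ starts at $0$, each $\chi^c$ vanishes wherever $y'<0$. Apply \Cref{eq:conv} to a bit coordinate in which $\chi_0$ is nonzero. It provides at least $\ell/2$ pairs $(c,v)$, with $0\le v<\ell$, for which the restriction of $\chi^c$ to hyperplane $v$ starts at $y'=0$. The expectation in (b) factors over all pairs $(c,v)$. By induction, each of these special factors has magnitude at most $2^{-r(\ell/2)^{d-1}}$, and the others have magnitude at most one. This proves (b), while (a) is immediate from the formulas.

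For (c), use $d$ stages of $\ell$ rounds, with no movement in the first round of a stage. In stage $1$, the $\alpha$ registers move along $-e_1$, and the $\beta$ registers along $e_1$. In round $u$, each cell adds $\phi_u$ of the product of each pair it holds to that pair's accumulator. In stage $i>1$, the previous stage's accumulators move along $-e_i$, and are added to new accumulators with coefficients $h_c(u)$. There are $4^{d-1}+\cdots+1$ accumulators in all. Performing the inverse additions and moves in reverse order undoes the computation.
\end{proof}

\subsection{Recycling the Dice}

\begin{proof}[Proof of \Cref{thm:area}]
Let $J:=\lceil\log N\rceil$ and $\delta:=1/(4N^2(5N)^d)$. Take $\Lambda$, $m$ and $(f_a)$ from \Cref{lem:round}, and put $b:=\log|\Lambda|$. Thus, $m=O(\log N)$ and $b+k=O(k')$.

\emph{The generator.} Each cell has uniformly initialized registers $Y^{-1},Y^0,\ldots,Y^{J-1}$. The first holds $d$ dice of $m$ bits each. Write
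\[
R^j:=(Y^{-1},\ldots,Y^{j-1})\in\F_2^{n_j},
\]
so that $n_0=dm$. Let $G_j$ be the map of \Cref{lem:stir}, with $\ell=2^j$, $n=n_j$, and $r$ equal to
\begin{equation}
\label{eq:r}
r_j:=\left\lceil(4d+12)^d\,(b+k\log|\mathcal S|)+2+2^{-j}\left(2n_j+2^d\log\tfrac1\delta\right)\right\rceil.
\end{equation}
The register $Y^j$ is the input of $G_j$, so $n_{j+1}=n_j+2\cdot4^{d-1}r_j$.

At each time $0\le t<d2^J$, the generator does the following. If $t$ is an odd multiple of $d2^j$, it performs the \textbf{refresh of level $j$},
\[
R^j\leftarrow R^j+G_j(Y^j).
\]
It then outputs die number $t\bmod d$ of $Y^{-1}_x$ as $D_{t,x}$. Exactly one refresh occurs at each positive multiple of $d$.

\emph{The cost.} Divide time into \textbf{$j$-epochs}, consecutive intervals of length $d2^{j+1}$ beginning at $0$. The level-$j$ refreshes occur at their midpoints, and $Y^j$ is refreshed only at their beginnings. We can therefore use \Cref{lem:stir}(c) to compute $G_j(Y^j)$ during the first half of each $j$-epoch, and undo the computation during the second half. Each level has its own workspace.

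In a round containing a level-$j$ refresh, perform the refresh before the other additions. At that moment, level $j$ has finished computing, all lower levels have finished undoing, and none of these levels has moved a register again. Hence, this program implements the generator.

By \Cref{eq:r},
\[
n_{j+1}\le(1+4^d2^{-j})\,n_j+O(k'+2^{-j}\log N).
\]
Since $\prod_j(1+4^d2^{-j})$ converges, $n_J=O(k'\log N)$. The workspace takes $O(Jn_J)$ bits. \Cref{lem:program}(a) now gives a finite model with the claimed prior, size, and seed length.

\emph{Replacing the refreshes.} Fix $W$, and condition on $Z_0$. The view $\tilde C_W$ depends only on the \textbf{relevant} dice, those with $t<N$ and $x\in(-N,2N]^d$. If the dice were independent and uniform, we could couple the relevant updates one at a time with those of the SPCA. By \Cref{lem:round}, the error would be at most
\[
3\delta N(3N)^d\le\frac1{2N}.
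\]
It remains to show that the generator adds an error of at most $1/(2N)$.

To \textbf{idealize} a level-$j$ refresh is to make it overwrite $R^j$ with fresh uniform bits. Once all refreshes are idealized, the dice are independent and uniform. We idealize them one at a time, in order of decreasing level. There are fewer than $2N$ refreshes, so it suffices to show that each replacement changes the distribution of $\tilde C_W$ by at most $(5N)^d\delta$.

Consider a refresh of level $j$, with $\ell=2^j<N$, in the epoch $[t_0,t_0+2d\ell)$. All higher levels have been idealized, so $(R^j,Y^j)$ is fresh and uniform at the start of every $j$-epoch. In particular, our epoch is independent of the dice in all other epochs.

Let $Y$ be this epoch's value of $Y^j$. Let $R$ and $R'$ be the values of $R^j$ just before and just after the refresh. The other refreshes strictly inside the epoch have levels below $j$. Each is a measure-preserving involution of the field $R^j$. Therefore, $R$ is uniform and independent of $Y$. The first half's dice are functions of $R$, and the second half's dice are functions of $R'$.

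These functions are local. A level-$i$ refresh passes information only from $Y^i$ to registers of lower index, over a distance less than $2^i$. In any sequence of refreshes, a chain of such dependences uses each level at most once. Since $\sum_{i<j}2^i<\ell$, a die at $y$ depends on $R$ or $R'$ only at distances less than $\ell$ from $y$.

It follows that only the cells of $K:=(-2N,3N]^d$ matter. We idealize the refresh at these $(5N)^d$ cells one at a time, in lexicographic order, and show that each cell costs at most $\delta$.

\emph{Replacing one cell.} Fix $x\in K$, and let $U$ be an independent uniform field. In the two processes to be compared, $R'=R+\Delta$ on $K$, where
\[
\Delta_y=U_y\quad(y<x),\qquad \Delta_y=G_j(Y)_y\quad(y>x).
\]
In the first process $\Delta_x=G_j(Y)_x$, and in the second $\Delta_x=U_x$.

Let $B:=\{y\in K:|y-x|<2\ell\}$. Condition on the dice of the other epochs, on $R$ and $U$ outside $B$, and on all $Y_y$ with $|y-x|\ge\ell$. By \Cref{lem:stir}(a), this fixes $R'$ on $K\setminus B$. The vector $R_B$ remains uniform and independent of $\Delta_B$.

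In the first half of the epoch, the dice are now functions of $R_B$, and those at distance at least $3\ell$ from $x$ are fixed. Hence, for $t_0<t\le t_0+d\ell$, the configuration $Z_t$ is a function of $R_B$, and is fixed outside
\[
B':=\{y:|y-x|<(d+3)\ell\}.
\]
Define the \textbf{message} to consist of $Z_{t_0+d\ell}$ on $B'$, together with the view on $W\cap((t_0,t_0+d\ell]\times B')$. This spacetime region fits in a cube of side $(2d+6)\ell$. Since $\theta(W)\le k$, the message takes at most $2^q$ values, where
\[
q:=(b+k\log|\mathcal S|)\,((2d+6)\ell)^d.
\]

The message is a function of $R_B$, and $\tilde C_W$ is a function of the message and $R'_B$. Consequently, the indicator of any event concerning $\tilde C_W$ is a sum of at most $2^q$ terms $I(R_B)I'(R'_B)$. Here, $I$ and $I'$ are $\{0,1\}$-valued, and are the same in both processes. Expanding in the characters of $(\F_2^{n_j})^B$,
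\[
\expect\left[I(R_B)I'(R_B+\Delta_B)\right]
=\sum_\chi\hat I(\chi)\hat I'(\chi)\,\expect(-1)^{\langle\chi,\Delta_B\rangle}.
\]

If $\chi$ is nonzero at some $y<x$, the last expectation vanishes in both processes. If $\chi$ vanishes at all $y\le x$, the expectation is the same in both. Otherwise, $\chi$ starts at $x$. The expectation then vanishes in the second process, and has magnitude at most $2^{-r_j(\ell/2)^d}$ in the first, by \Cref{lem:stir}(b).

By Cauchy--Schwarz and Parseval, $\sum_\chi|\hat I(\chi)\hat I'(\chi)|\le1$. The event's probability therefore changes by at most $2^{q-r_j(\ell/2)^d}$, which is at most $\delta$ by \Cref{eq:r}. Averaging over the conditioning completes the proof.
\end{proof}

\subsection{Lower Bounds}

The linear dependence on thickness cannot be improved. For flat priors, some power of $\log N$ is also unavoidable.

\begin{theorem}
\label{thm:lower}
\begin{enumerate}
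\item[(a)] Suppose all entries of $p$ are at most $2^{-h}$, with $h>0$. Let $W$ be any nonempty finite set of points at positive times. If, for some initial condition, a finite model reproduces the distribution of $C_W$ to within $\frac12$, then its size is at least $(h\,\theta(W)-1)/3^d$.
\item[(b)] There is a doubly stochastic $p$ for which every finite model with a flat prior, meeting the error bound of \Cref{thm:area} with $k=1$, has seed length $\Omega((\log N)^{1/(d+1)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), choose a cube $Q$ of side $\ell$ that attains the thickness. By moving it forward if necessary, we can assume it lies at positive times. In a model of size $n$, the view on $Q$ is determined by $(3\ell)^d$ cells at the preceding time, so it takes at most $2^{n(3\ell)^d}$ values. In the SPCA, each value of $C_{W\cap Q}$ has probability at most $2^{-h\theta(W)\ell^d}$. The product of these two numbers must be at least $\frac12$.

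For (b), let each track hold zero or one particles per cell, and let $p$ permute the contents of the $2d+1$ tracks uniformly. For large $N$, let $\ell$ be the largest integer such that
\[
P:=(2d+1)^{-\ell^{d+1}}\ge 2/N.
\]
Start with one particle on track $e_1$ in each cell of $[\ell]^d$, and no others. Consider the event that, at time $\ell$, track $e_1$ is occupied throughout $[\ell]^d+\ell e_1$. This happens iff every particle stays on track $e_1$ at every update, so it has probability $P$.

In the model, its probability lies in $[P/2,3P/2]$. The event depends on the initial microstates of $(3\ell)^d$ cells. With a flat prior of seed length $\sigma$, its probability, being positive, is at least $2^{-\sigma(3\ell)^d}$. Therefore, $\sigma=\Omega(\ell)$.
\end{proof}

\section{Exact Finite Models}
\label{sec:exact}

We now allow any geometry, and demand agreement on the entire history. For $A\subset\mathcal X$, write $\mathcal TA:=\bigcup_{\tau\in\mathcal T}\tau(A)$.

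\begin{definition}
A geometry is \textbf{nonamenable} if there exists $\varepsilon>0$ such that $|\mathcal TA|\ge(1+\varepsilon)|A|$ for all finite $A\subset\mathcal X$.
\end{definition}

\subsection{Uniform Priors}

The next lemma follows Bartholdi's argument \cite{bartholdi}. In place of his set system, we sample at geometrically spaced densities, as in the isolation technique of Valiant and Vazirani \cite{vv}.

\begin{lemma}
\label{lem:double}
Fix a nonamenable geometry and a prime. There exist a nonzero finite vector space $V$ of that characteristic, a finite set $\mathcal W$ of compositions of tracks, and linear maps $E_w:V\to V^2$, such that
\[
(Ev)_x:=\sum_{w\in\mathcal W}E_wv_{w(x)}
\]
sends the uniform product measure on $V^{\mathcal X}$ to the uniform product measure on $(V^2)^{\mathcal X}$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ consist of all compositions of $q$ tracks, and let $g:=\lceil\log|\mathcal W|\rceil+1$. Since $g=O(q)$, we can choose $q$ so that $(1+\varepsilon)^q\ge16g$. Then, $|\mathcal WA|\ge16g|A|$ for all finite $A$.

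Form a random set $I\subset\mathcal W$ by choosing $j$ uniformly from $\{1,\ldots,g\}$, and keeping each element independently with probability $2^{-j}$. For any nonempty $P\subset\mathcal W$, some $j$ satisfies $\frac14<|P|2^{-j}\le\frac12$. Hence,
\[
\prob(|I\cap P|=1)\ge\frac1g\,|P|2^{-j}\left(1-|P|2^{-j}\right)\ge\frac1{8g}.
\]
The distribution of $I$ is rational, so it is uniform on some list $I_1,\ldots,I_M$, with repetitions allowed.

Take a finite field $\F$ of the given characteristic, with at least $M|\mathcal W|$ elements. Assign distinct Vandermonde vectors $\xi_{i,w}\in\F^{2M}$ to the pairs $(i,w)$, so that any $2M$ of them form a basis. Let $V:=\F^M$ and
\[
(Ev)_x:=\sum_{i=1}^M\sum_{w\in I_i}v_{w(x),i}\,\xi_{i,w}.
\]

Fix a nonempty finite $A$. Call the variable $v_{y,i}$ \textbf{private} if exactly one pair $(x,w)\in A\times I_i$ has $w(x)=y$. Equivalently, $I_i$ meets $P_y:=\{w:w^{-1}(y)\in A\}$ in exactly one element. Since $P_y$ is nonempty for each $y\in\mathcal WA$, there are at least $|\mathcal WA|M/(8g)\ge2M|A|$ private variables.

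Thus, for some $x\in A$, at least $2M$ private variables occur in $(Ev)_x$. Their coefficients span $\F^{2M}$, and they occur in no other output on $A$. It follows that $(Ev)_x$ is uniform and independent of $(Ev)_{A\setminus\{x\}}$. Induction on $|A|$ finishes the proof.
\end{proof}

The map $E$ is not invertible, but a reversible program can use it as a source of fair dice.

\begin{lemma}
\label{lem:fair}
Fix a nonamenable geometry and an integer $Q\ge2$. There exist a program $F$ and a function $g$ such that, if the registers $v$ are uniformly initialized, the variables $g((F^uv)_x)$, with $u\ge0$ and $x\in\mathcal X$, are independent and uniform on $Q$ values.
\end{lemma}

\begin{proof}
By combining independent programs, we may assume that $Q$ is prime. Write the map of \Cref{lem:double} as $E=(E',E'')$. For uniform $v$, induction on $u$ shows that the fields
\[
E''v,\ E''E'v,\ \ldots,\ E''(E')^{u-1}v,\ (E')^uv
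\]
are independent and uniform.

Use three $V$-valued registers, and let
\[
F(v,v',z):=(v'+E'v,\ v,\ z+E''v).
\]
This is a program. For each $w\in\mathcal W$, move $v$ along $w^{-1}$ one track at a time, add $E_wv$ to $(v',z)$, and move $v$ back. At the end, swap the first two registers.

Let $(v_u,v'_u,z_u)$ be the $u$'th iterate. By induction, $v_u$ is the sum of $(E')^uv_0$, an integer combination of the $(E')^iv_0$ with $i<u$, and a function of $v'_0$. Given $v'_0$ and $z_0$, the sequence $(E''v_u)_u$ is therefore a unitriangular affine image of $(E''(E')^uv_0)_u$, so its entries are independent and uniform. These are the increments of $(z_u)_u$, and $z_0$ is itself uniform. Hence, all the $z_{u,x}$ are independent and uniform. Take $g$ to be a nonzero $\F_Q$-linear functional of $z$.
\end{proof}

If $p$ is a permutation matrix, the SPCA is its own finite model. The next theorem settles all other cases.

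\begin{theorem}
\label{thm:exact}
Suppose $p$ is not a permutation matrix. Then, $p$ has an exact finite model with a uniform prior iff
\begin{enumerate}
\item[(i)] $p$ is rational and has a rational admissible measure, and
\item[(ii)] the geometry is nonamenable.
\end{enumerate}
If $p$ has any admissible measure, then (ii) is necessary for an exact finite model with any prior.
\end{theorem}

\begin{proof}
Assume (i) and (ii). The weights $\gamma$ in \Cref{lem:driven} are rational, so they can be sampled with a fair die. \Cref{lem:fair} and \Cref{lem:program}(b) give the model.

Conversely, in an exact model with a uniform prior, the first step shows that
\[
p(s,s')=\frac{|\kappa^{-1}(s)\cap T^{-1}\kappa^{-1}(s')|}{|\kappa^{-1}(s)|}.
\]
This matrix is rational, and $\pi(s):=|\kappa^{-1}(s)|/|\Omega|$ is admissible for it. Thus, (i) holds.

Finally, let $\pi$ be admissible, and consider any exact model, of size $n$. The quantity $h:=\sum_s\pi(s)H(p(s,\cdot))$ is positive. Otherwise, $p$ would be a function preserving a strictly positive measure on a finite set, hence a permutation.

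Start from $C_0\sim\pi^{\mathcal X}$, and let $A$ be finite. By stationarity, $H(C_{u+1,A}\mid C_0,\ldots,C_u)=|A|h$ for each $u$. On the other hand, the view on $A$ up to time $t$ is determined by $\omega_{0,A}$ and the microstates on $\mathcal TA\setminus A$ at times before $t$. Therefore,
\[
t|A|h\le H(C_{1,A},\ldots,C_{t,A})\le n\left(|A|+t\,|\mathcal TA\setminus A|\right).
\]
Letting $t\to\infty$ proves (ii), with $\varepsilon=h/n$.
\end{proof}

\subsection{Biased Priors}

\Cref{def:model} allows the prior to contain arbitrary real numbers. To see which of them can reappear as transition probabilities, consider a \textbf{Cayley geometry}. Here, $\mathcal X$ is a group, and the tracks are the left multiplications by a finite symmetric generating set containing the identity.

\begin{theorem}
\label{thm:algebraic}
Consider a Cayley geometry, and let $p$ have an admissible measure $\pi$.
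\begin{enumerate}
\item[(a)] If $p$ has an exact finite model, with any prior, then $p$ is algebraic.
\item[(b)] Suppose the group has a nonabelian free subgroup, $\pi$ is rational, and $p$ is algebraic. Then, $p$ has an exact finite model, whose prior is an invariant product measure conditioned on the macrostate.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{sec:appendix}. For example, suppose that each cell of the free group on two generators holds one bit, which flips independently with a fixed probability at every step. A finite reversible mechanism exists if that probability is $1/\sqrt2$, but not if it is $1/e$.

\section{Applications}
\label{sec:applications}

\subsection{The Resource and Memory Laws}

Ebtekar's Resource and Memory Laws \cite[Theorems 6 and 7]{ebtekar} are statements about the distribution of an SPCA. They hold without change in the exact models of \Cref{sec:exact}, as does his causal Markov property. On the grid, the quantities in these laws remain accurate for a long time.

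\begin{corollary}
\label{cor:entropy}
On the grid, let $p$ have a rational admissible measure $\pi$. For all large $n$, there exist a finite model of size at most $n$, and a horizon $N=2^{\Omega(\sqrt n)}$, with the following property. Suppose $W\subset[N]^{d+1}$ lies in two snapshots and $|W|\le\sqrt N$. Then, for every initial condition, the entropies of $\tilde C_W$ and $C_W$ differ by $O(N^{-1/2})$. The same holds for their Kullback--Leibler divergences relative to $\pi^W$.
\end{corollary}

\begin{proof}
Apply \Cref{thm:area} with $k=2$. The two variables can be coupled to disagree with probability at most $1/N$. By Fano's inequality, their entropies differ by $O((|W|+\log N)/N)$. Their expected values of $\log\pi^W$ differ by $O(|W|/N)$.
\end{proof}

Mutual informations are sums and differences of entropies. Thus, every instance of the light-cone inequalities in \cite[Corollary 3]{ebtekar} whose variables lie in such a set $W$ holds in the finite model, up to an error of $O(N^{-1/2})$.

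\subsection{Records and Entropy Production}

In a multibaker model, every time step uncovers new initial randomness. \Cref{thm:area} shows that this is much more than is needed to account for \emph{records}. Suppose the SPCA contains computers that test their surroundings for randomness and store the results. Whatever their strategy, the stored results are part of a snapshot. With rational $\pi$, they are reproduced to within $1/N$, for $N$ steps and in any region of side $N$, from $O(\log N)$ random bits per cell. No test conducted within these limits can reliably establish that the Universe is uncovering new randomness at a constant rate.

\section{Conclusions}
\label{sec:conclusions}

For SPCAs with finitely many macrostates and an admissible measure, we have measured how much of Ebtekar's infinite supply of dice is needed. On the grid, the cost of an observation is bounded by its thickness, up to logarithmic factors. The linear dependence on thickness is necessary when no transition is certain. Exact finite models of non-deterministic SPCAs require a nonamenable geometry, and their existence further depends on the arithmetic of the transition probabilities.

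Several questions remain. For a single snapshot and rational $\pi$, the worst-case optimal seed length with a flat prior lies between $(\log N)^{1/(d+1)}$ and $\log N$, up to constants. We have not closed this gap. Our grid models use a synchronized clock and blank workspace, and we do not know whether a uniform prior can achieve similar bounds. Nor do we know whether \Cref{thm:algebraic}(b) extends to irrational stationary measures, or to nonamenable groups without nonabelian free subgroups.

\appendix

\section{Proof of Theorem 4}
\label{sec:appendix}

For part (a), the strategy is to treat a transcendental probability as an unknown parameter. The history of a cell would accumulate unlimited Fisher information about it, whereas the initial condition supplies only a bounded amount per cell.

\begin{proof}[Proof of \Cref{thm:algebraic}(a)]
Start an exact model from $C_0\sim\pi^{\mathcal X}$, and identify its view with $\mathbf C$. The microstates $\omega_{0,x}$ are i.i.d., with some distribution $\nu$.

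A \textbf{local function} is a real function of finitely many $\omega_{0,x}$. The group acts on local functions by right translation, which commutes with the dynamics. Define
\[
\mathcal B(F,F'):=\sum_{g\in\mathcal X}\operatorname{Cov}(F,\,g\cdot F').
\]
Only finitely many terms are nonzero.

We claim that $\mathcal B$ is symmetric and positive semidefinite. Choose an orthonormal basis of $L^2(\nu)$ that contains the constant $1$. Finite products of basis functions at distinct cells form an orthonormal basis of the local functions. The group permutes the nonconstant products. Their stabilizers are finite, since each preserves a nonempty finite set of cells. If $m_O$ is the stabilizer size on the orbit $O$, then in terms of basis coefficients,
\[
\mathcal B(F,F')=\sum_Om_O\Big(\sum_{\varphi\in O}\hat F(\varphi)\Big)\Big(\sum_{\varphi\in O}\hat F'(\varphi)\Big).
\]
This proves the claim.

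Suppose some entry of $p$ is transcendental. Let $\mathbb K\subset\mathbb R$ be the field generated by the entries of $p$, $\pi$ and $\nu$. Extend that entry to a transcendence basis of $\mathbb K$. Differentiation with respect to it extends to a derivation $\partial:\mathbb K\to\mathbb K$, since the remaining extension is finite and separable. On outcomes of positive probability, define
\[
\xi_x:=\frac{\partial\nu}{\nu}(\omega_{0,x}),\qquad
\zeta_x:=\frac{\partial\pi}{\pi}(C_{0,x}),\qquad
\eta_{u,x}:=\frac{\partial p}{p}\big((\Theta C_u)_x,\,C_{u+1,x}\big).
\]

Since $\partial0=\partial1=0$, each $\xi_x$ has mean zero. Likewise, given $C_0,\ldots,C_u$, the variables $\eta_{u,x}$ are independent with mean zero. Hence, all the $\eta_{u,x}$ are mutually orthogonal, and orthogonal to each $\zeta_y$. By stationarity, they have the common variance
\[
\iota:=\sum_{s,s':\ p(s,s')>0}\pi(s)\frac{(\partial p(s,s'))^2}{p(s,s')}>0.
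\]

Let $A$ be an event concerning finitely many macroscopic cells. Its probability can be written as a finite sum of products of entries of $\nu$. It can also be written as a finite sum, over histories of a backward light cone, of products of entries of $\pi$ and $p$. Applying the Leibniz rule to both expressions,
\[
\sum_x\expect[\mathbf 1_A\xi_x]=\partial\,\prob(A)
=\sum_x\expect[\mathbf 1_A\zeta_x]+\sum_{u,x}\expect[\mathbf 1_A\eta_{u,x}].
\]
Terms outside the light cone vanish. By linearity, the outer equality holds with $\mathbf 1_A$ replaced by any real function of finitely many macroscopic cells.

Apply it to $F:=\sum_{u<t}\eta_{u,o}$, where $o$ is the identity element. This gives $\mathcal B(F,\xi_o)=t\iota$. Orthogonality gives $\mathcal B(F,F)=t\iota$ and $\mathcal B(\xi_o,\xi_o)=\expect\xi_o^2$. By the Cauchy--Schwarz inequality for $\mathcal B$,
\[
t\iota\le\expect\xi_o^2\qquad\text{for all }t\ge1.
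\]
This is impossible, because $\Omega$ is finite.
\end{proof}

For part (b), each biased bit must be reused forever. We prepare a die that is independent of any single one of its inputs.

\begin{lemma}
\label{lem:robust}
Let $\gamma$ be a strictly positive algebraic probability vector. There exist $\alpha\in(0,1)$, $n\ge1$, and rational probability vectors $g(0),\ldots,g(n)$ with the following property. If $\beta_1,\ldots,\beta_n$ are independent bits of mean $\alpha$, then a sample from $g(\beta_1+\cdots+\beta_n)$ has distribution $\gamma$, even when conditioned on any one bit.
\end{lemma}

\begin{proof}
Let $\alpha$ be a primitive element of the real number field generated by the entries of $\gamma$. After a rational affine change, we can assume that $\alpha\in(0,1)$, and that its minimal polynomial $\mu$ has no other root in $[0,1]$.

For each $a$, choose $P_a\in\mathbb Q[z]$ with $P_a(\alpha)=\gamma_a$. Since $\mu'(\alpha)\ne0$, adding a suitable multiple of $\mu$ in $\mathbb Q[z]$ ensures that $P_a'(\alpha)=0$. Now, $(\gamma_a-P_a)/\mu^2$ extends continuously to $[0,1]$. By the Weierstrass theorem, adding a further multiple of $\mu^2$ in $\mathbb Q[z]$ makes $P_a$ uniformly as close as we like to the constant $\gamma_a$ on $[0,1]$.

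Do this for all but one $a$, and define the remaining polynomial by $\sum_aP_a=1$. We obtain rational polynomials, all positive on $[0,1]$, with $P_a(\alpha)=\gamma_a$ and $P_a'(\alpha)=0$.

For large $n$, expand them in the Bernstein basis:
\[
P_a(z)=\sum_{i=0}^ng_a(i)\binom niz^i(1-z)^{n-i}.
\]
The coefficients are rational, and $\sum_ag_a(i)=1$. The monomial $z^j$ has coefficients $\binom ij/\binom nj$, so $g_a(i)-P_a(i/n)\to0$ uniformly in $i$. Thus, all coefficients are positive once $n$ is large enough.

With $\Sigma:=\sum_i\beta_i$, we have $\expect g_a(\Sigma)=P_a(\alpha)=\gamma_a$. Differentiating and using symmetry,
\[
0=P_a'(\alpha)=n\left(\expect[g_a(\Sigma)\mid\beta_1=1]-\expect[g_a(\Sigma)\mid\beta_1=0]\right).
\]
Both conditional expectations therefore equal $\gamma_a$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:algebraic}(b)]
The weights $\gamma$ in \Cref{lem:driven} are algebraic, so \Cref{lem:robust} applies. A nonabelian free group contains free groups of every finite rank. Choose $w_1,\ldots,w_n$ that freely generate a subgroup.

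Give each cell $n$ registers holding independent bits of mean $\alpha$. The program moves register $i$ along $w_i$, one track at a time. The geometry is nonamenable, so the program can also run \Cref{lem:fair} on separate registers, with $Q\ge2$ a common denominator of the $g_a(i)$. Every round preserves the initial product measure. At the end, each cell uses its fair die to sample from $g(\Sigma)$, where $\Sigma$ is the sum of the bits it currently holds.

By \Cref{lem:program}(b), it suffices to show that these samples are i.i.d.\ with distribution $\gamma$. After $u$ iterations, cell $x$ holds the $i$'th bit that started at $w_i^{-u}x$. Form the bipartite graph that joins each point $(u,x)$ to its $n$ bits.

This graph has no cycles. Distinct points that share an $i$'th bit have positions related by a nonzero power of $w_i$, and distinct bits at one point have different indices. A cycle would thus give a nonempty reduced word in the $w_i$ that fixes a cell, contradicting freeness.

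Now let $A$ be a nonempty finite set of points. Consider the finite forest formed by $A$ and the bits that are used by at least two points of $A$. It has a vertex of degree at most one, which must be a point of $A$. That point shares at most one bit with the other points, and has its own independent fair die. By \Cref{lem:robust}, its sample has distribution $\gamma$ conditionally on all other samples in $A$. Induction on $|A|$ completes the proof.
\end{proof}

\end{document}
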